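# The Optimal Rate Exponent of Uncorrected Proximal Decomposition with Relative Errors on Compact Sets

Claude

*Autonomous unpublished manuscript*

We consider separable convex programs with linear coupling constraints, compact local sets, and a Lagrange multiplier. Each block solves its proximal subproblem with an arbitrary relative error of at most $\nu<1$, and no correction step is applied. A coordinator observes only the aggregate constraint residual and posts prices. Put $g=\arccos(\nu)/\pi$. We give a price rule with fractional memory for which a weighted average of $K$ responses has objective error and infeasibility $O((\log K/K)^{1/2+g})$, provided that the coordinator fixes one common scale for the proximal parameters in advance. The exponent is optimal: if the dimension may grow with $K$, no deterministic coordinator that outputs a convex combination of the responses can guarantee a smaller order than $K^{-1/2-g}$. Without control of the scale, the rule attains the same exponent for feasibility problems and the exponent $(1+g)/(2-g)$ in general.

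## 1. Introduction

This paper concerns the separable convex program

$$
\text{minimize }\ \theta(x)=\sum_{i=1}^N\theta_i(x_i)\quad\text{subject to}\quad Ax=\sum_{i=1}^NA_ix_i=b,\quad x\in\mathcal X=\prod_{i=1}^N\mathcal X_i, \tag{1.1}
$$

where $\mathcal X_i\subset\mathbb R^{n_i}$ is compact and convex, $\theta_i:\mathcal X_i\to\mathbb R$ is convex and lower semicontinuous, and $b\in\mathbb R^m$. Inequality coupling is treated in Remark 2.4.

Fu, Wang, Wang, and Zhai [1] describe proximal decomposition as an exchange between a central authority and $N$ local administrators. We use the following form of that exchange. Given a price $\lambda^k$, administrator $i$ finds $x_i^k\in\mathcal X_i$ such that

$$
\theta_i(x_i')-\theta_i(x_i^k)+(x_i'-x_i^k)^T\big\{t\beta_i(x_i^k-x_i^{k-1})-A_i^T\lambda^k+\xi_i^k\big\}\ge0,\quad\forall x_i'\in\mathcal X_i, \tag{1.2}
$$

with an error that passes the local test

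$$
\|\xi_i^k\|\le\nu\,t\beta_i\|x_i^k-x_i^{k-1}\|,\qquad 0\le\nu<1. \tag{1.3}
$$

Here $\beta_i>0$ belongs to the administrator, and $t>0$ is a common scale. Criterion (2.18\*b) of [1] has this form with $\nu=1/\sqrt2$.

The asymmetric proximal decomposition method of [1] does not keep the responses as the next proximal centers. Its authority collects them, together with gradients, and computes new centers by a correction step. The authors warn that convergence may be lost otherwise [1, Remark 2.5]. Their authority must therefore see and overwrite the local variables. We ask how fast (1.1) can be solved if the authority sees only $Ax^k-b$ and answers only with prices.

For exact subproblems the answer is known. The method of Chambolle and Pock [2] has ergodic rate $O(1/K)$, the optimal order for first-order methods [3]. An $O(1/K)$ rate for a coordinator facing several types of agents is proved in [4].

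For general inexact subproblems, the existing theory follows two routes. One requires errors that decay [5, 6], or step sizes whose changes are summable [7]. The other allows a constant relative tolerance, but uses the error vector in a correction step or an auxiliary sequence [8–10]. When neither is available, the usual quadratic penalty argument gives the order $K^{-1/2}$, and we know of no better published bound. One might expect that none exists, since conjugate gradients with a varying preconditioner can be as slow as steepest descent [11].

We show that the optimal exponent lies strictly between $1/2$ and $1$ for every $0<\nu<1$. It equals

$$
\frac12+g,\qquad g=\frac{\arccos\nu}{\pi}\in\Big(0,\frac12\Big]. \tag{1.4}
$$

Assume that (1.1) has a Lagrange multiplier. Our results are as follows.

1. If the authority chooses $t$ once, as a function of $K$, an explicit price rule gives a weighted average of the responses with error $O((\log K/K)^{1/2+g})$ (Corollary 3.5).
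2. With $t=1$, the same rate holds for feasibility problems, and the exponent $(1+g)/(2-g)$ holds for all problems (Corollary 3.5).
3. In dimension of order $K$, every deterministic authority that outputs a convex combination of the responses has worst-case error at least a constant times $K^{-1/2-g}$. This remains true if it may change $t$ in every round and impose momentum or restarts (Theorem 4.2).

At the tolerance used in [1], the optimal exponent is $3/4$.

Several tools are borrowed. The upper bound uses a noncausal multiplier and its factorization, in the manner of Zames and Falb [12]. Exponentially weighted multipliers were applied to optimization methods, including methods with relative noise, in [13]. Fractional integration as a way of keeping a constant phase margin goes back to Bode [14]. The sign argument in Lemma 2.1 is a discrete form of an observation of Vigon [15]. The lower bound combines a resisting oracle [16] with Babenko's weighted trigonometric basis [17] and the Helson–Szegő angle estimate [18].

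## 2. The Price-Directed Decomposition Method

### 2.1. The Structured Problem

Let $D>0$ and $\kappa>0$ satisfy

$$
\sum_{i=1}^N\beta_i(\operatorname{diam}\mathcal X_i)^2\le D^2,\qquad\Big\|\sum_{i=1}^N\beta_i^{-1}A_iA_i^T\Big\|\le\kappa. \tag{2.1}
$$

The starting point $x^0\in\mathcal X$ is arbitrary. Any $x^k$ satisfying (1.2)–(1.3) is called a *response*. The exact proximal point is one, so responses exist. The errors may depend on the whole history in any way.

**Assumption A.** Problem (1.1) has a solution $x^*$ and a multiplier $\lambda^*$, that is,

$$
F(x):=\theta(x)-\theta(x^*)-(\lambda^*)^T(Ax-b)\ge0,\quad\forall x\in\mathcal X. \tag{2.2}
$$

For $R>0$ with $R\ge2\|\lambda^*\|$, we measure the error of $x\in\mathcal X$ by

$$
E_R(x)=\theta(x)-\theta(x^*)+R\|Ax-b\|.
$$

It follows from (2.2) that

$$
\|Ax-b\|\le\frac{2E_R(x)}R,\qquad|\theta(x)-\theta(x^*)|\le E_R(x). \tag{2.3}
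$$

The letter $C$ denotes positive constants that depend only on $\nu$.

### 2.2. Preliminaries

Fix an integer $K\ge2$ and a number $h$ such that

$$
\eta:=\frac{2\log K}K\le h\le\frac1{2L},\qquad L:=\frac{100}{1-\nu}. \tag{2.4}
$$

Set $a_0=1-\eta$, $a_1=1-h$, $a_2=1-Lh$, and $s_j(z)=1-a_jz$. Then $a_0\ge a_1\ge a_2\ge1/2$ and $a_0^K\le K^{-2}\le\eta^2$. With principal powers, define

$$
P=s_1^{1-g},\qquad Q=\frac{s_0s_2^{g}}{s_1},\qquad W=\frac P{s_0}=\sum_{j\ge0}w_jz^j,\qquad\Phi=\frac WQ=\sum_{j\ge0}\phi_jz^j. \tag{2.5}
$$

These functions are analytic for $|z|<1/a_0$ and equal $1$ at the origin.

Let $\mathcal H$ be the Hilbert space of two-sided vector sequences with inner product

$$
[u,v]=\sum_{k\in\mathbb Z}a_0^{K-k}u_k^Tv_k.
$$

We let $z$ act as the delay, $(zu)_k=u_{k-1}$. Its adjoint is $\zeta/a_0$, where $(\zeta u)_k=u_{k+1}$. Under the Fourier transform

$$
\hat u(\omega)=\sum_ka_0^{(K-k)/2}u_ke^{\mathrm ik\omega},
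$$

the delay becomes multiplication by $a_0^{-1/2}e^{\mathrm i\omega}$. Hence the functions (2.5) define bounded operators on $\mathcal H$. The operator

$$
M=Q^*P
$$

has the symbol $\overline{Q(z)}P(z)$ on the circle $|z|=a_0^{-1/2}$.

**Lemma 2.1.** *The following statements hold.*

(i) *$P=1-\sum_{j\ge1}\alpha_jz^j$, where $\alpha_j\ge0$ and $\sum_j\alpha_ja_0^{-j}\le1$.*

(ii) *The $w_j$ are nonnegative, and $S:=\sum_{j=0}^{K-1}w_j\ge h^{1-g}/(2\eta)$.*

(iii) *$(Mu)_k=\sum_{j\in\mathbb Z}\mu_ju_{k-j}$, where $\mu_j\le0$ for $j\ne0$, $\sum_j\mu_j\ge0$, and $\sum_j|\mu_j|\le4$.*

*Proof.* For $0<p<1$, write $(1-z)^p=1-\sum_{j\ge1}b_j(p)z^j$. The $b_j(p)$ are positive and decreasing, with sum $1$. Thus $\alpha_j=a_1^jb_j(1-g)$ is nonincreasing, and (i) follows from $a_1\le a_0$.

Next,

$$
w_j=a_0^j\Big(1-\sum_{i=1}^j\alpha_ia_0^{-i}\Big)\in[0,a_0^j].
$$

The sum of all $w_j$ is $W(1)=h^{1-g}/\eta$. The terms with $j\ge K$ contribute at most $a_0^K/\eta$, and $a_0^K\le\eta^2\le h^{1-g}/2$. This proves (ii).

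Finally, $Q^*=Q(\zeta/a_0)=(1-\zeta)\sum_{j\ge0}\delta_j\zeta^j$, where

$$
\delta_j=\Big(\frac{a_1}{a_0}\Big)^j\Big(1-\sum_{i=1}^j\Big(\frac{a_2}{a_1}\Big)^ib_i(g)\Big).
$$

Both factors are nonnegative, nonincreasing, and convex in $j$, so their product has these properties too. Therefore $Q^*=1-\sum_{j\ge1}\gamma_j\zeta^j$, where the $\gamma_j=\delta_{j-1}-\delta_j$ are nonnegative and nonincreasing, with sum at most $1$. For $j\ge1$,

$$
\mu_j=-\alpha_j+\sum_{i\ge1}\gamma_i\alpha_{i+j}\le0,\qquad\mu_{-j}=-\gamma_j+\sum_{i\ge1}\alpha_i\gamma_{i+j}\le0.
$$

Moreover, $\sum\mu_j=(1-\sum\alpha_j)(1-\sum\gamma_j)\ge0$ and $\sum|\mu_j|\le(1+\sum\alpha_j)(1+\sum\gamma_j)\le4$. □

**Lemma 2.2.** *Let $u$ be a bounded scalar or vector sequence such that $u_k=0$ for $k\le0$ and $(Pu)_k=0$ for $k>K$. Then $(Mu)_k=0$ for $k>K$, and*

$$
\sum_{k\le K}a_0^{K-k}(Mu)_k=Q(1)\sum_{k=1}^Kw_{K-k}u_k. \tag{2.6}
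$$

*Proof.* The sequence $Pu$ is supported in $\{1,\dots,K\}$, and $Q^*$ involves only advances. This gives the first assertion. Applying $\zeta$ to a finitely supported sequence multiplies its weighted sum by $a_0$. Hence $Q^*=Q(\zeta/a_0)$ multiplies that sum by $Q(1)$. It remains to note that

$$
\sum_{k\le K}a_0^{K-k}(Pu)_k=(s_0^{-1}Pu)_K=(Wu)_K.\qquad\square
$$

### 2.3. Presentation of the Method

The authority fixes $K$, $h$, and $t$, and sets

$$
\sigma=\frac{(1-\nu)t}{13\kappa},\qquad\lambda^1=0,\qquad r^0=0.
$$

For $k=1,\dots,K$, two phases are carried out.

*Phase I.* The administrators, in parallel, compute any response $x^k$ to $\lambda^k$.

*Phase II.* The authority observes $r^k=Ax^k-b$ and posts

$$
\lambda^{k+1}=-\sigma\Big(2r^k-r^{k-1}+\sum_{j=1}^k\phi_jr^{k+1-j}\Big). \tag{2.7}
$$

The output, whose blocks can be formed locally, is

$$
\bar x=\frac1S\sum_{k=1}^Kw_{K-k}x^k\in\mathcal X. \tag{2.8}
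$$

As $h\to0$, the series $\Phi$ tends to $(1-z)^{-2g}$. The price is thus essentially a fractional sum of past residuals. It lies between a penalty method, which has no memory, and a multiplier method, which weights all past residuals equally.

*Remark 2.3.* The model includes administrators who change their step sizes privately. Suppose that the subproblems are solved exactly with symmetric proximal matrices $tB_i^k$, whose eigenvalues vary arbitrarily in $[\ell_i,\varrho\ell_i]$. Then (1.2)–(1.3) hold with $\beta_i=(1+\varrho)\ell_i/2$ and $\nu=(\varrho-1)/(\varrho+1)$. In this case $g=(2/\pi)\arctan\varrho^{-1/2}$. The explicit projected gradient step of [1] is also a response when $\nabla\theta_i$ has Lipschitz constant at most $\nu t\beta_i$.

*Remark 2.4.* Suppose that the coupling constraint is $Ax\ge b$, that it has a multiplier, and that a bound $U\ge\|Ax^*-b\|$ is known. The authority can itself run one more block, with zero cost, matrix $-I$, parameter $1/\kappa$, and set $\{u\ge0:\|u\|\le U\}$. The enlarged problem has the form (1.1) and the same multiplier. All upper bounds below apply to it, with $2\kappa$ and $D^2+2U^2/\kappa$ in place of $\kappa$ and $D^2$. The administrators' subproblems are unchanged, although the posted prices need not be nonnegative.

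## 3. Convergence of the Method

The substitution $x_i\mapsto\sqrt{t\beta_i}\,x_i$ reduces the analysis to $t=\beta_i=1$, with $(D^2,\kappa)$ replaced by $(tD^2,\kappa/t)$. We use this normalization in the lemmas and in the proof of Theorem 3.4. Thus

$$
\operatorname{diam}\mathcal X\le D,\qquad\|A\|^2\le\kappa,\qquad\sigma\kappa=\frac{1-\nu}{13},\qquad\|\xi^k\|\le\nu\|x^k-x^{k-1}\|.
$$

### 3.1. The Test Direction

Contraction proofs test the $k$th subproblem against $x^k-x^*$. We test it against a combination of both earlier and later responses.

For $1\le k\le K$, put

$$
e_k=x^k-x^*,\qquad F_k=F(x^k),\qquad p_k=A^T(\lambda^k-\lambda^*)-(x^k-x^{k-1})-\xi^k.
$$

For $k\le0$, let all three be zero. For $k>K$, define recursively

$$
e_k=\sum_{j\ge1}\alpha_je_{k-j},\qquad F_k=\sum_{j\ge1}\alpha_jF_{k-j}. \tag{3.1}
$$

Both sequences satisfy the hypotheses of Lemma 2.2. The test direction is

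$$
d=Me,
$$

and it vanishes for $k>K$.

**Lemma 3.1.** *For every $k$, one has $x^*+e_k\in\mathcal X$, $F(x^*+e_k)\le F_k$, and $\|d_k\|\le4D$. Moreover, $[e,e]\le2D^2/\eta$.*

*Proof.* For $k>K$, the point $x^*+e_k$ is a convex combination of $x^*$ and earlier points $x^*+e_j$. Since $F(x^*)=0$, the first two assertions follow by induction. In particular $\|e_k\|\le D$, and Lemma 2.1(iii) bounds $d_k$.

The inequality $\|e_k\|\le Da_0^{k-K}$ is clear for $k\le K$. It extends to $k>K$ by (3.1) and Lemma 2.1(i). Hence $[e,e]\le D^2\sum_ka_0^{|K-k|}\le2D^2/\eta$. □

**Lemma 3.2.** *One has*

$$
\sum_{k=1}^Ka_0^{K-k}(p_k+A^T\lambda^*)^Td_k\ge Q(1)S\big(\theta(\bar x)-\theta(x^*)\big)-4\eta\sqrt\kappa\,D\|\lambda^*\|, \tag{3.2}
$$

$$
[\Phi Ae,Ad]\ge\tfrac12S^2\|A\bar x-b\|^2. \tag{3.3}
$$

*Proof.* For $k\le K$, we have $F(x')\ge F_k+p_k^T(x'-x^*-e_k)$ for all $x'\in\mathcal X$. This follows from (1.2) when $k\ge1$ and from (2.2) when $k\le0$. By Lemma 3.1,

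$$
p_k^Te_k\ge F_k,\qquad p_k^T(e_k-e_j)\ge F_k-F_j,\quad\forall j\in\mathbb Z.
$$

Lemma 2.1(iii) gives

$$
d_k=\Big(\sum_j\mu_j\Big)e_k+\sum_{j\ne0}|\mu_j|(e_k-e_{k-j}),
$$

with nonnegative coefficients. Therefore $p_k^Td_k\ge(MF)_k$.

Apply Lemma 2.2 to $u_k=F_k+(\lambda^*)^TAe_k$, which equals $\theta(x^k)-\theta(x^*)$ for $1\le k\le K$. With Jensen's inequality, this yields

$$
\sum_{k\le K}a_0^{K-k}(p_k+A^T\lambda^*)^Td_k\ge Q(1)S\big(\theta(\bar x)-\theta(x^*)\big).
$$

The terms with $k\le0$ sum to at most $4\sqrt\kappa D\|\lambda^*\|a_0^K/\eta$. Since $a_0^K\le\eta^2$, we obtain (3.2).

For (3.3), put $y=WAe$. Then $y_0=0$ and $y_K=S(A\bar x-b)$. The sequence $s_0y=PAe$ is supported in $\{1,\dots,K\}$. Consequently,

$$
\begin{aligned}
[\Phi Ae,Ad]&=[Q\Phi Ae,PAe]=[y,s_0y]=\sum_{k=1}^Ka_0^{K-k}y_k^T(y_k-a_0y_{k-1})\\
&\ge\frac12\sum_{k=1}^Ka_0^{K-k}\big(\|y_k\|^2-a_0\|y_{k-1}\|^2\big)=\frac12\|y_K\|^2.\qquad\square
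\end{aligned}
$$

### 3.2. The Errors and the Rate

The next lemma shows that the proximal term absorbs both the relative errors and the delay of the prices by one round. It is the step that uses $\cos\pi g=\nu$.

**Lemma 3.3.** *Let $v=(1-z)e$, and let $\xi$ be any sequence with $\|\xi_k\|\le\nu\|v_k\|$ for all $k$. Then*

$$
[v+\xi,d]-\sigma[(1-z)^2Ae,Ad]\ge-Ch^2[e,e]. \tag{3.4}
$$

*Proof.* We have $[\xi,d]\ge-\frac\nu2([v,v]+[d,d])$. On the circle $|z|=a_0^{-1/2}$, write $s=1-z$ and $M=\overline QP$. Also put $\Gamma(Z)=\operatorname{Re}Z-\nu|Z|$. By Parseval's identity, it suffices to prove that

$$
\Psi:=\Gamma(s\overline M)-\frac\nu2(|s|-|M|)^2-\sigma\kappa|s|^2|M|\ge-Ch^2 \tag{3.5}
$$

on this circle.

There we have $|z|\le2$ and $|a_jz|\le\sqrt{a_j}<1$. Hence each $s_j$ has positive real part, and

$$
|s-s_0|,\ |s-s_1|,\ |s_0-s_1|\le2h,\qquad|s_2-s_1|\le2Lh,\qquad|s_1|\ge h/2. \tag{3.6}
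$$

Note also that $|M|=|s_0|\,|s_2/s_1|^g$.

*Case 1: $|s_1|\le4Lh$.* By (3.6), $|s|\le6Lh$ and $|M|\le6Lh(12L)^g$. Thus $|\Psi|\le Ch^2$.

*Case 2: $|s_1|>4Lh$.* Now $1/2\le|s_2/s_1|\le3/2$ and $2h/|s_1|\le1/200$. Factor

$$
s\overline M=\chi Z,\qquad\chi=\frac{ss_0}{s_1^2},\qquad Z=|s_1|^{2-2g}s_1^gs_2^g.
$$

From (3.6),

$$
|\chi-1|\le\frac{5h}{|s_1|},\qquad|s|^2|M|=|s|\,|\chi|\,|Z|\le1.02\,|s_1|\,|Z|. \tag{3.7}
$$

Let $\varepsilon=\pi/2-|\arg s_2|$. Since $2\operatorname{Re}s_2=|s_2|^2+1-|a_2z|^2\ge|s_2|^2+Lh$, we have

$$
\varepsilon\ge\sin\varepsilon=\frac{\operatorname{Re}s_2}{|s_2|}\ge\frac{|s_1|}4+\frac{Lh}{3|s_1|}.
$$

Furthermore, $|\arg Z|\le g(\pi-\varepsilon)$. The function $\varepsilon\mapsto\cos(g(\pi-\varepsilon))$ is concave on $[0,\pi]$, with end values $\nu$ and $1$. Therefore

$$
\Gamma(Z)\ge\frac{1-\nu}\pi\,\varepsilon\,|Z|.
$$

The function $\Gamma$ is $2$-Lipschitz, and $(1-\nu)L/(3\pi)>10$. Using (3.7) and $4\pi\cdot1.02<13$, we get

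$$
\Gamma(\chi Z)\ge\Gamma(Z)-\frac{10h}{|s_1|}|Z|\ge\frac{1-\nu}{4\pi}|s_1|\,|Z|\ge\sigma\kappa|s|^2|M|.
$$

Finally, $|\tau^g-1|\le|\tau-1|$ for $\tau>0$, so

$$
\big||s|-|M|\big|\le|s-s_0|+|s_0|\frac{|s_2-s_1|}{|s_1|}\le5Lh.
$$

The last two displays prove (3.5). □

We can now state the main estimate.

**Theorem 3.4.** *Suppose that Assumption A, (2.1), and (2.4) hold, and let $t>0$. For every sequence of responses to the prices (2.7), and every $R>0$ with $R\ge2\|\lambda^*\|$, the output (2.8) satisfies*

$$
E_R(\bar x)\le C\left(\frac{tD^2h^2}\eta+\frac{\kappa R^2\eta^2}{t\,h^{2-2g}}\right), \tag{3.8}
$$

*where $C$ depends only on $\nu$.*

*Proof.* We work in the normalization $t=\beta_i=1$. Let $v=(1-z)e$. Put $\xi_k=\xi^k$ for $2\le k\le K$ and $\xi_k=0$ otherwise, so that Lemma 3.3 applies.

Rule (2.7) says that $\lambda^k=-\sigma\big((\Phi-(1-z)^2)Ae\big)_k$ for $1\le k\le K$. By the definition of $p_k$,

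$$
p_k+A^T\lambda^*+\sigma A^T(\Phi Ae)_k+v_k+\xi_k-\sigma A^T\big((1-z)^2Ae\big)_k=
\begin{cases}x^0-x^*-\xi^1,&k=1,\\0,&2\le k\le K.\end{cases}
$$

Take the inner product with $a_0^{K-k}d_k$ and sum over $1\le k\le K$. The right side contributes at most $8D^2a_0^{K-1}\le16D^2\eta^2$. The last four terms on the left vanish for $k\le0$, and $d_k$ vanishes for $k>K$. Their sums are therefore full inner products in $\mathcal H$. Lemmas 3.1–3.3 give

$$
Q(1)S\big(\theta(\bar x)-\theta(x^*)\big)+\frac\sigma2S^2\|A\bar x-b\|^2\le C\frac{D^2h^2}\eta+2\eta\sqrt\kappa\,DR. \tag{3.9}
$$

Since $Q(1)=\eta L^gh^{g-1}$, Lemma 2.1(ii) shows that

$$
Q(1)S\ge\frac12,\qquad\rho:=\frac{\sigma S}{2Q(1)}\ge\frac{\sigma h^{2-2g}}{4L^g\eta^2}.
$$

Divide (3.9) by $Q(1)S$, and use $R\|A\bar x-b\|\le\rho\|A\bar x-b\|^2+R^2/(4\rho)$. It follows that

$$
E_R(\bar x)\le C\left(\frac{D^2h^2}\eta+\eta\sqrt\kappa\,DR+\frac{\kappa R^2\eta^2}{h^{2-2g}}\right).
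$$

The geometric mean of the two outer terms is $h^g\eta^{1/2}\sqrt\kappa DR$. This is at least the middle term, because $h\ge\eta$ and $g\le1/2$. So the middle term can be absorbed into $C$. Undoing the normalization gives (3.8). □

**Corollary 3.5.** *Let Assumption A and (2.1) hold, let $R$ be as in Theorem 3.4, and let $K$ exceed a threshold that depends only on $\nu$. Recall that $\eta=2\log K/K$.*

(i) *If $h=\eta$ and $t=(\sqrt\kappa R/D)\eta^{g-1/2}$, then*
$$E_R(\bar x)\le C\sqrt\kappa\,DR\,\eta^{1/2+g}.$$

(ii) *If $h=\eta$, $t=1$, and $\lambda^*=0$, as is the case when $\theta=0$, then*
$$\|A\bar x-b\|\le C\sqrt\kappa\,D\,\eta^{1/2+g}.$$

(iii) *If $h=\eta^{3/(4-2g)}$ and $t=1$, then*
$$E_R(\bar x)\le C(D^2+\kappa R^2)\,\eta^{(1+g)/(2-g)}.$$

*Proof.* Each choice satisfies (2.4) for large $K$. Parts (i) and (iii) follow by substitution in (3.8). For (ii), take $R=D\eta^{1/2-g}/\sqrt\kappa$ and use (2.3). □

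In (ii) and (iii), the authority needs only $K$, $\nu$, and $\kappa$. In (i), misjudging $R/D$ by a fixed factor changes the constant but not the exponent.

## 4. Worst-Case Examples

We now construct problems on which the exponent (1.4) cannot be improved. Let $n=K+1$, and give the real polynomials $x=\sum_{j=1}^nx_jz^j$ the inner product

$$
\langle x,x'\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}\overline{x(z)}\,x'(z)\,|1-z|^{1-2g}\,d\omega,\qquad z=e^{\mathrm i\omega}. \tag{4.1}
$$

We identify this space isometrically with $\mathbb R^n$, so norms and transposes refer to (4.1). Let $T_k$ delete the terms of degree greater than $k$. Put $q_0=0$ and $q_j=z+\dots+z^j$.

**Lemma 4.1.** *One has $\|T_k\|^2\le1/(1-\nu^2)$ and $\|q_i-q_j\|^2\le\pi n^{2g}/g$ for $0\le i,j,k\le n$.*

*Proof.* Write $x=y+y'$ with $y=T_kx$. On the unit circle, $\bar yy'$ is a polynomial in $z$ without constant term. Its integral against the bounded analytic function $\psi=\sin(\pi g)(1-z)^{1-2g}$ is therefore zero. Since $|\arg\psi|\le\pi/2-\pi g$,

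$$
\big||1-z|^{1-2g}-\psi\big|^2\le(1-\sin^2\pi g)\,|1-z|^{2-4g}=\nu^2|1-z|^{2-4g}.
$$

Subtract $\psi$ from the weight in (4.1) and apply the Cauchy–Schwarz inequality. This gives $|\langle y,y'\rangle|\le\nu\|y\|\|y'\|$, and hence $\|x\|^2\ge(1-\nu^2)\|y\|^2$.

For the second assertion, use $|q_i(z)-q_j(z)|\le\min\{n,\pi/|\omega|\}$ and $|1-z|\le|\omega|$:

$$
\|q_i-q_j\|^2\le\frac1\pi\int_0^\infty\min\Big\{n^2,\frac{\pi^2}{\omega^2}\Big\}\omega^{1-2g}\,d\omega=\pi^{1-2g}n^{2g}\Big(\frac1{2-2g}+\frac1{2g}\Big)\le\frac{\pi n^{2g}}g.\qquad\square
$$

The lower bound applies to a stronger authority than that of Section 2. In round $k$, a *deterministic authority* chooses a price $\lambda^k$, a scale $t_k>0$, and a center $c^{k-1}$ in the affine hull of $x^0,\dots,x^{k-1}$. The scale and center replace $t$ and $x^{k-1}$ in (1.2)–(1.3). These choices may depend on all the data except $A$, and on $x^j$ and $Ax^j-b$ for $j<k$.

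**Theorem 4.2.** *Let $0\le\nu<1$, $\kappa,D>0$, $K\ge1$, and $m\ge2K+1$. For every deterministic authority, there is a feasible problem (1.1) satisfying (2.1), with $N=1$, $\beta_1=1$, $n_1=K+1$, and $\theta=0$, and there are responses such that*

$$
\|Ax-b\|\ge\frac{\sqrt g}4\,\frac{\sqrt\kappa\,D}{(K+1)^{1/2+g}},\qquad\forall x\in\operatorname{conv}\{x^0,\dots,x^K\}. \tag{4.2}
$$

*For this problem, $\lambda^*=0$ is a multiplier and $E_R(x)=R\|Ax-b\|$.*

*Proof.* Set

$$
\tau=D\sqrt{g/\pi}\;n^{-g},\qquad\mathcal X=\tau\operatorname{conv}\{q_0,\dots,q_n\},\qquad x^0=0.
$$

Lemma 4.1 gives $\operatorname{diam}\mathcal X\le D$. Also,

$$
T_k\mathcal X=\tau\operatorname{conv}\{q_0,\dots,q_k\}\subset\mathcal X.
$$

For orthonormal vectors $u_1,\dots,u_n\in\mathbb R^m$, chosen below, and $u_{n+1}=0$, define

$$
Az^j=\frac{\sqrt\kappa}2(u_j-u_{j+1}),\qquad b=\frac{\tau\sqrt\kappa}2u_1.
$$

Parseval's identity and $|1-z|^2\le4|1-z|^{1-2g}$ show that $\|A\|^2\le\kappa$. Moreover,

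$$
A(\tau q_j)-b=-\frac{\tau\sqrt\kappa}2u_{j+1},\qquad0\le j\le n. \tag{4.3}
$$

In particular, $\tau q_n$ is feasible.

Fix $u_1$ in advance. In round $k$, after the authority has made its choices, select a unit vector $u_{k+1}$ orthogonal to $u_1,\dots,u_k$ and to $\lambda^1,\dots,\lambda^k$. This is possible because $2k<m$. Now $A$ is determined on the range of $T_k$. Let the administrator answer with

$$
x^k=\operatorname*{argmin}_{x\in T_k\mathcal X}\Big\{-(\lambda^k)^TAx+\frac{(1-\nu^2)t_k}2\|x-c^{k-1}\|^2\Big\}. \tag{4.4}
$$

Neither $x^k$ nor its residual depends on the vectors selected later. The authority therefore makes the same choices on the completed problem.

We check that $x^k$ is a response on the whole set $\mathcal X$. Put $v=x^k-c^{k-1}$, and note that $T_kv=v$. Since $\lambda^k\perp u_j$ for $j>k$, we have $(\lambda^k)^TAT_k=(\lambda^k)^TA$. For $x'\in\mathcal X$, test the optimality condition of (4.4) at $T_kx'$. As $T_kx'-x^k=T_k(x'-x^k)$, this gives

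$$
\big\langle x'-x^k,\ (1-\nu^2)t_kT_k^Tv-A^T\lambda^k\big\rangle\ge0.
$$

This is (1.2) with $\xi^k=t_k\big((1-\nu^2)T_k^Tv-v\big)$. By Lemma 4.1 and $\langle T_k^Tv,v\rangle=\|v\|^2$,

$$
t_k^{-2}\|\xi^k\|^2\le\big((1-\nu^2)-2(1-\nu^2)+1\big)\|v\|^2=\nu^2\|v\|^2,
$$

which is (1.3).

All of $x^0,\dots,x^K$ lie in $T_K\mathcal X$. By (4.3), the residual of any point of this set is $-\tau\sqrt\kappa/2$ times a convex combination of $n$ orthonormal vectors. Its norm is at least $\tau\sqrt\kappa/(2\sqrt n)$. Since $2\sqrt\pi<4$, (4.2) follows. □

Parts (i) and (ii) of Corollary 3.5 are thus optimal up to a logarithmic factor and a constant depending on $\nu$. Table 1 lists some values.

**Table 1:** Rate exponents for several tolerances.

| $\nu$ | $0$ | $1/2$ | $1/\sqrt2$ | $\sqrt3/2$ | $\to1$ |
|---|---|---|---|---|---|
| Optimal exponent when $t$ may be chosen | $1$ | $5/6$ | $3/4$ | $2/3$ | $1/2$ |
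| Exponent proved for all problems with $t=1$ | $1$ | $4/5$ | $5/7$ | $7/11$ | $1/2$ |

*Remark 4.3.* Each error in the proof is the image of $v$ under a scaled reflection of norm at most $\nu t_k$. The lower bound therefore also holds for exact subproblems with varying symmetric matrices, as in Remark 2.3. It does not cover narrower classes of errors, such as fluctuations of scalar step sizes alone. For the linearization error of a smooth convex objective with a fixed step, the rate $O(1/K)$ is known [19].

*Remark 4.4.* A correction that uses the error vector restores the order $1/K$, by the standard argument of [8, 9]. In the normalization of Section 3, take the centers $c^0=x^0$ and $c^k=x^k+\xi^k$. Put $\ell_k=\|x^k-c^{k-1}\|$, $\ell_0=0$, and now $r^0=Ax^0-b$. Testing the subproblem at $x^*$ gives

$$
\theta(x^k)-\theta(x^*)-(\lambda^k)^Tr^k\le\tfrac12\|c^{k-1}-x^*\|^2-\tfrac12\|c^k-x^*\|^2-\tfrac{1-\nu^2}2\ell_k^2.
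$$

With $\Sigma_k=\sum_{j=1}^kr^j$ and $\lambda^k=-\sigma(\Sigma_{k-1}+r^{k-1})$, we have

$$
-(\lambda^k)^Tr^k\ge\tfrac\sigma2\big(\|\Sigma_k\|^2-\|\Sigma_{k-1}\|^2-\kappa(\ell_k+\nu\ell_{k-1})^2\big).
$$

Choose $\sigma\kappa=(1-\nu)/(1+\nu)$ and sum over $k$. The uniform average of the responses then has $E_R\le(D^2+R^2/\sigma)/(2K)$. Compared with Theorem 4.2, the correction gains a factor of order $K^{\arcsin(\nu)/\pi}$.

## 5. Conclusions

For separable convex programs with compact local sets and a multiplier, uncorrected proximal decomposition tolerates every constant relative error $\nu<1$. For deterministic authorities that may set a common proximal scale and average the responses, the optimal dimension-free exponent is $1/2+\arccos(\nu)/\pi$. It is attained by a linear price rule that uses only the aggregate residual.

Two gaps remain. The upper bound contains a logarithmic factor, which is unnecessary at $\nu=0$. Also, for general objectives with $t=1$, we have not shown that $(1+g)/(2-g)$ is optimal; it falls short of the limit $1/2+g$ by at most $1/24$. The proof uses function values, so it does not cover the general monotone variational inequalities of [1]. The constants have not been optimized, and no claim about numerical performance is made.

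## References

[1] X. Fu, X. Wang, H. Wang, and Y. Zhai, "An asymmetric proximal decomposition method for convex programming with linearly coupling constraints," *Advances in Operations Research*, vol. 2012, Article ID 281396, 2012.

[2] A. Chambolle and T. Pock, "A first-order primal-dual algorithm for convex problems with applications to imaging," *Journal of Mathematical Imaging and Vision*, vol. 40, pp. 120–145, 2011.

[3] Y. Ouyang and Y. Xu, "Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems," *Mathematical Programming*, vol. 185, pp. 1–35, 2021.

[4] A. Maggiar, L. Dicker, and M. Mahoney, "Consensus planning with primal, dual, and proximal agents," arXiv:2408.16462, 2024.

[5] R. T. Rockafellar, "Monotone operators and the proximal point algorithm," *SIAM Journal on Control and Optimization*, vol. 14, pp. 877–898, 1976.

[6] J. Rasch and A. Chambolle, "Inexact first-order primal-dual algorithms," *Computational Optimization and Applications*, vol. 76, pp. 381–430, 2020.

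[7] T. Goldstein, M. Li, X. Yuan, E. Esser, and R. Baraniuk, "Adaptive primal-dual hybrid gradient methods for saddle-point problems," arXiv:1305.0546, 2013.

[8] M. V. Solodov and B. F. Svaiter, "A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator," *Set-Valued Analysis*, vol. 7, pp. 323–345, 1999.

[9] R. D. C. Monteiro and B. F. Svaiter, "On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean," *SIAM Journal on Optimization*, vol. 20, pp. 2755–2787, 2010.

[10] J. Eckstein and P. J. S. Silva, "A practical relative error criterion for augmented Lagrangians," *Mathematical Programming*, vol. 141, pp. 319–348, 2013.

[11] A. V. Knyazev and I. Lashuk, "Steepest descent and conjugate gradient methods with variable preconditioning," *SIAM Journal on Matrix Analysis and Applications*, vol. 29, pp. 1267–1280, 2007.

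[12] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM Journal on Control*, vol. 6, pp. 89–108, 1968.

[13] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM Journal on Optimization*, vol. 26, pp. 57–95, 2016.

[14] H. W. Bode, *Network Analysis and Feedback Amplifier Design*, Van Nostrand, New York, 1945.

[15] V. Vigon, *Simplifiez vos Lévy en titillant la factorisation de Wiener–Hopf*, Ph.D. thesis, INSA de Rouen, 2002.

[16] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[17] K. I. Babenko, "On conjugate functions," *Doklady Akademii Nauk SSSR*, vol. 62, pp. 157–160, 1948.

[18] H. Helson and G. Szegő, "A problem in prediction theory," *Annali di Matematica Pura ed Applicata*, vol. 51, pp. 107–138, 1960.

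[19] L. Condat, "A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms," *Journal of Optimization Theory and Applications*, vol. 158, pp. 460–479, 2013.
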